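\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Send}{\operatorname{Send}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spn}{\operatorname{span}}

\title{The Value of Stepping Ahead: Tight Round Complexity of\\ Compressed Federated Learning under Hessian Similarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Step-ahead error feedback lets a client evaluate gradients at the global model shifted by the update it has not yet transmitted. In experiments this speeds up early training, and the advantage later fades. We determine how much any such scheme can gain. Consider $K$ clients with $L$-smooth nonconvex objectives, initial gap $\Delta$, Hessian dissimilarity $\tau\ge\eps^2/\Delta$, gradient variance $\sigma^2$, $T$ local steps, and a $\delta$-contractive compressor. Put $n=1+\sigma^2/\eps^2$. Among linear-span methods, the minimax number of rounds needed to find an $\eps$-stationary point is, up to universal constants,
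\[
\frac{\Delta}{\eps^2}\Bigl[\delta\tau\log\frac{eL}{\tau}+\delta L\log\Bigl(1+\frac{n}{\delta T}\Bigr)+\frac{Ln}{KT}\Bigr].
\]
Both logarithms are necessary. Methods that restart local training from the server's model in every round can be slower by the whole compression factor $\delta$. This advantage disappears once $\eps^2\lesssim\sigma^2/(\delta T)$. The lower bounds come from a chain of narrow gates, each of which opens only after a mean has been estimated accurately through the compressor.
\end{abstract}

\section{Introduction}

In federated learning (FL), $K$ clients and a server that holds no data look for a stationary point of
\begin{equation}
f(w):=\frac1K\sum_{k=1}^K f_k(w),\qquad w\in\R^d .
\end{equation}
Only client $k$ can sample gradients of $f_k$. To save bandwidth, each client takes $T$ local steps per round and compresses what it uploads. Biased compressors are normally combined with error feedback (EF), which keeps the untransmitted part of each update as a residual \citep{seide,stich,karimireddy}.

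The residual causes a \emph{gradient mismatch}. The server's model lags behind the updates that have already been computed, so new gradients are taken at a stale point. In nonconvex guarantees this lag costs $\delta L\Delta/\eps^2$ rounds, where $\delta$ is the compression factor \citep{ef21,scafcom}. For Top-$k$, where $\delta=d/k$, the extra rounds cancel the saving per round.

Step-ahead EF (SAEF) attacks the mismatch by shifting the query point by the client's own residual \citep{saef}. \citet{sapef} bring the idea to FL as SA-PEF, which uses a tunable fraction $\alpha$ of the shift. They observe a fast start for the full shift, followed by a plateau. They ask how to control the mismatch without extra communication, and how to combine the early speed of SAEF with the late behavior of EF. Their analysis improves a residual recursion, but leaves the order of the rate unchanged. It remains open when stepping ahead changes the complexity of FL, and by how much.

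\textbf{Our approach.}
A client's own residual can stand in for the others' only if the objectives have something in common. We measure this by the usual Hessian dissimilarity $\tau$, the Lipschitz constant of $\nabla f_k-\nabla f$. We then bound the minimax round complexity of two classes: all linear-span methods, and those that never step ahead.

\textbf{Contributions.}
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item \emph{Tight complexity.} Theorem~\ref{thm:main} gives the minimax number of rounds up to universal constants, jointly in $L,\tau,\sigma,\Delta,\eps,\delta,T$ and $K$. The mismatch term $\delta L$ can be reduced to $\delta\tau\log(eL/\tau)$, and no further.
\item \emph{A separation and its limit.} Without step-ahead, the cost of local computation is multiplied by $\delta$ (Theorem~\ref{thm:restart}). Below the accuracy $\eps^2\asymp\sigma^2/(\delta T)$, the two classes have the same complexity.
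\item \emph{A lower-bound construction.} The matching algorithm is assembled from known parts. The main new ingredient is a chain whose links force the transmission of a direction to high relative accuracy, and not merely the discovery of a coordinate.
\end{itemize}

\section{Related work}

\paragraph{Error feedback and compressed optimization.}
EF21 \citep{ef21} compresses gradient differences and tolerates arbitrary heterogeneity. Momentum \citep{ef21m} and error control \citep{econtrol} extend it to stochastic gradients. Fed-EF \citep{fedef} and SCAFCOM \citep{scafcom} add local steps and client sampling. \citet{tight} find tight rates for EF and EF21 themselves on strongly convex problems. For general zero-respecting algorithms with $T=1$ and no similarity, \citet{huang} and \citet{he} prove the lower bound $\Omega\bigl(\delta L\Delta/\eps^2+L\Delta\sigma^2/(K\eps^4)\bigr)$. Their method NEOLITHIC matches it up to logarithmic factors by compressing the same vector repeatedly. We use that device.

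\paragraph{Local updates under Hessian similarity.}
Without compression, gradient correction lets $\tau$ replace $L$ in the round complexity \citep{dane,as15}. \citet{murata} and \citet{patel22} obtain the nonconvex term $\tau\Delta/\eps^2$ by letting a single client take the corrected local steps, as we do. Sharp analyses of Local SGD and SCAFFOLD under similarity are given by \citet{patel26} and \citet{tovmasyan}. \citet{bylinkin} combine similarity with compression for strongly convex problems, using occasional uncompressed gradients.

\paragraph{Lower bounds.}
Our hard functions follow the zero-chain principle of \citet{carmon}. We concentrate the noise on the active link, as \citet{arjevani} do. Blocking all clients with shared randomness is the idea of \citet{huang}. For identical convex clients with intermittent communication, \citet{woodworth} show that the better of minibatch and single-machine training is nearly optimal. Our two regimes are a counterpart of theirs.

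\paragraph{Step-ahead error feedback.}
Detached EF \citep{def} also uses a fractional shift, and improves a variance term for additive compressors. For one worker and strongly convex objectives, \citet{lin} show that a full shift reproduces the uncompressed trajectory. These works do not give a minimax rate for heterogeneous clients.

\section{Proposed algorithm}

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Corrected step-ahead error feedback}\label{alg}
\KwIn{mode, epochs $S$, batch size $b$, repetitions $m$, local updates $J$, coefficient $\alpha\in[0,1]$}
$\Send(x)$: set $a\gets0$; for $m$ rounds, upload $\C(x-a)$ and add it to $a$; return $a$\;
$\eta\gets1/(2L)$;\quad $w_0\gets0$;\quad $g_{-1}^{(k)}\gets0$\;
\For{$s\gets0$ \KwTo $S-1$}{
 \ForEach{client $k$ in parallel}{
  $\hat g_s^{(k)}\gets$ mean of $b$ stochastic gradients of $f_k$ at $w_s$\;
  $g_s^{(k)}\gets g_{s-1}^{(k)}+\Send\bigl(\hat g_s^{(k)}-g_{s-1}^{(k)}\bigr)$\;
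 }
 the server broadcasts $\bar g_s\gets\frac1K\sum_k g_s^{(k)}$\;
 \eIf{averaging mode}{$w_{s+1}\gets w_s-\eta\bar g_s$\;}{
  $e_{s,0}\gets0$ \tcp*{step-ahead mode, run by client 1}
  \For{$j\gets0$ \KwTo $J-1$}{
   $v_{s,j}\gets\bigl(\text{mean of $b$ stochastic gradients of $f_1$ at }w_s-\alpha e_{s,j}\bigr)+\bar g_s-g_s^{(1)}$\;
   $e_{s,j+1}\gets e_{s,j}+\eta v_{s,j}$\;
  }
  $w_{s+1}\gets w_s-\Send(e_{s,J})$\;
 }
}
draw $s<S$ and $j<J$ uniformly; output $\hat w=w_s$ (averaging) or $\hat w=w_s-\Send(e_{s,j})$ (step-ahead)\;
\end{algorithm}

\paragraph{Algorithm overview.}
Each epoch of Algorithm~\ref{alg} first refreshes an EF21 estimate of every client's gradient at the server's model. In \emph{averaging mode}, the server then takes one gradient step. In \emph{step-ahead mode}, client 1 accumulates $J$ corrected updates in a residual, previews that residual at each query, and finally uploads it. The $J$ updates take $\lceil Jb/T\rceil$ rounds, so the residual is carried across rounds.

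\paragraph{Relation to EF and SAEF.}
The query point $w-\alpha e$ is that of SA-PEF. With the correction, its mismatch relative to the virtual iterate $w-e$ satisfies
\begin{equation}\label{eq:mismatch}
\bigl\|\nabla f_1(w-\alpha e)+\nabla f(w)-\nabla f_1(w)-\nabla f(w-e)\bigr\|\le\tau_\alpha\|e\|,
\qquad \tau_\alpha:=(1-\alpha)L+\alpha\tau .
\end{equation}
To see this, add and subtract $\nabla f(w-\alpha e)$. Thus $\alpha$ interpolates between the smoothness constant and the dissimilarity constant.

\section{Convergence Analysis}

\begin{definition}[Compression operator]\label{def:c}
A random map $\C:\R^d\to\R^d$ is $\delta$-contractive if $\E\|\C(x)-x\|^2\le(1-1/\delta)\|x\|^2$ for all $x$. Its randomness is fresh in every round and may be shared by the clients.
\end{definition}

\begin{assumption}[Smoothness and initialization]\label{a1}
Every $\nabla f_k$ is $L$-Lipschitz, $f(0)-\inf f\le\Delta$, and $\|\nabla f_k(0)\|^2\le8L\Delta$.
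\end{assumption}

The last condition is a normalization. If the initial gradients have norm at most $G$, lengthening the first $\Send$ by $O(\delta\log(e+G^2/(L\Delta)))$ rounds gives the same guarantees.

\begin{assumption}[Stochastic gradients]\label{a2}
A call of client $k$ at $x$ uses a fresh independent sample. It returns a vector with mean $\nabla f_k(x)$ and variance at most $\sigma^2$.
\end{assumption}

\begin{assumption}[Hessian similarity]\label{a3}
Every $\nabla f_k-\nabla f$ is $\tau$-Lipschitz.
\end{assumption}

\begin{definition}[Span methods and restarted methods]\label{def:span}
A \emph{span method} has a public subspace $V^0$ and client subspaces $V^1,\dots,V^K$, all initially $\{0\}$. In each round, client $k$ makes $T$ successive oracle calls at points of $V^k$, and each answer is added to $V^k$. The client then chooses $u\in V^k$, and $\C(u)$ is added to $V^0$ and to every client subspace. The output $\hat w$ lies in $V^0$.

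The method is \emph{restarted} if each query lies in the span of $V^0$ and the answers that the client has received in the current round.
\end{definition}

Restarted methods may use any private memory to form their messages, but may not preview it. With memories initialized at zero, Fed-EF, EF21, EControl, SCAFCOM and NEOLITHIC are restarted. SA-PEF is a span method under every schedule of $\alpha$, including adaptive ones. Our lower bounds hold however the points are chosen within these subspaces.

Let $R^\star$ be the least number of rounds in which some span method guarantees $\E\|\nabla f(\hat w)\|^2\le\eps^2$. The guarantee must hold in every dimension, for every instance satisfying Assumptions~\ref{a1}--\ref{a3}, and for every $\delta$-contractive compressor. Define $R^\star_{\rm res}$ in the same way for restarted methods. The symbols $\lesssim$ and $\asymp$ hide universal constants only. Put
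\[
n:=1+\frac{\sigma^2}{\eps^2},\qquad \bar\tau:=\max\Bigl\{\tau,\frac{\eps^2}{\Delta}\Bigr\},\qquad
\Phi(x):=\frac{\Delta}{\eps^2}\Bigl[\delta x\log\frac{eL}{x}+\delta L\log\Bigl(1+\frac n{\delta T}\Bigr)+\frac{Ln}{KT}\Bigr].
\]
All proofs are in Appendix~\ref{app}.

\begin{theorem}[Minimax round complexity]\label{thm:main}
Let $K\ge2$, $T\ge1$, $\delta\ge2$, $\sigma\ge0$, $0\le\tau\le L$ and $0<\eps^2\le10^{-6}L\Delta$. Then
\[
R^\star\asymp\Phi(\bar\tau).
\]
The upper bound is attained by Algorithm~\ref{alg}, either in step-ahead mode with $\alpha=1$ or in averaging mode. The lower bound holds already for deterministic sparsifiers.
\end{theorem}

\begin{theorem}[Methods that do not step ahead]\label{thm:restart}
Under the same conditions, let $\tau':=\min\{L,\max\{\bar\tau,Ln/T\}\}$. Then
\[
\Phi(\bar\tau)+\frac{\delta L\Delta}{\eps^2}\min\Bigl\{1,\frac nT\Bigr\}\ \lesssim\ R^\star_{\rm res}\ \lesssim\ \Phi(\tau').
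\]
The second term on the left is needed even when all clients are identical.
\end{theorem}

The two sides in Theorem~\ref{thm:restart} agree when $T\le n$, in particular when $T=1$. In general they differ by at most a factor $O(\log(e+T/n))$.

\paragraph{Discussion.}
The last term of $\Phi$ is the usual statistical cost, with linear speedup in $K$. The first term is the cost of gradient mismatch. It is larger than $\delta$ times its uncompressed counterpart $\tau\Delta/\eps^2$. Hence, under a general contractive compressor, no span method has a complexity independent of $L$, even with exact gradients and unlimited local work.

The middle term is the cost of passing a noisy gradient through a biased compressor. For $T=1$, $\tau=L$ and $n=\delta K$, it exceeds the lower bound of \citet{huang} by a factor of order $\log K$. So a logarithmic overhead of the kind paid by NEOLITHIC cannot be removed within the span class.

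\begin{corollary}[Partial participation]\label{cor:pp}
Suppose that the active sets are i.i.d.\ over rounds, independent of all other randomness, and contain each client with probability $p$. Inactive clients neither compute nor transmit. In the worst case over such laws, the minimax number of rounds for span methods is $\asymp\Phi(\bar\tau)/p$.
\end{corollary}

\paragraph{When stepping ahead helps.}
The number $n$ is the batch size that makes one client's gradient $\eps$-accurate. The number $\delta T$ counts the samples that a client draws while uploading one vector to constant accuracy. Their order decides the regime.
\begin{itemize}[leftmargin=*,itemsep=2pt]
\item \emph{Coarse accuracy, $n\le\delta T$.} Here $R^\star\asymp\frac{\Delta}{\eps^2}\bigl[\delta\bar\tau\log\frac{eL}{\bar\tau}+\frac{Ln}{T}\bigr]$. If $\sigma\le\eps$ and $\delta T\bar\tau\log(eL/\bar\tau)\le L$, then $R^\star\asymp L\Delta/(T\eps^2)$ does not depend on $\delta$, while $R^\star_{\rm res}\gtrsim\delta R^\star$. For $T\le n\le\delta T$ the gain is
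\[
\frac{R^\star_{\rm res}}{R^\star}\asymp\min\Bigl\{\frac{\delta T}{n},\ \frac{L/\bar\tau}{\log(eL/\bar\tau)}\Bigr\}.
\]
\item \emph{Fine accuracy, $n\ge\delta T$.} Here $R^\star\asymp R^\star_{\rm res}$, even for identical clients.
\end{itemize}
This answers the scheduling question of \citet{sapef} in the worst case. No partial or adaptive shift improves on the better of our two modes by more than a constant factor. The benefit of stepping ahead ends at $\eps^2\asymp\sigma^2/(\delta T)$.

\paragraph{Where the logarithms come from.}
Suppose two clients are pulled toward $B\chi+3h$ and $B\chi-3h$, where $\chi,h$ are orthonormal and $B$ is large. Their common objective contains a narrow gate around the mean $B\chi$. Neither client can reach it along its own direction. The compressor can meet its contraction guarantee by revealing only pieces of $\chi$, so $h$ stays hidden for about $\delta\log B$ rounds. The pulls are switched on gradually over a distance $B^2$. This keeps the dissimilarity at $L/B^2$ and leaves room for about $\tau\Delta/\eps^2$ gates in sequence. For the second logarithm, gradient noise takes the role of $\chi$.

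\section{Conclusion}

Stepping ahead can remove the whole factor $\delta$ from the round complexity of nonconvex FL. It can do so only when the Hessians are similar and the target accuracy is above the noise level of a single client. Theorem~\ref{thm:main} quantifies both conditions without a logarithmic gap.

The lower bounds concern span methods and the class of all contractive compressors. They do not count bits, and a particular compressor may allow more. Three questions remain: whether convexity removes the factor $\log(eL/\tau)$, whether the logarithmic gap in Theorem~\ref{thm:restart} is real for $T\gg n$, and what the complexity is under uniform client sampling.

\appendix
\section{Proof of Convergence Results}\label{app}

The conditions of Theorem~\ref{thm:main} are in force throughout.

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:restart}}

We use two propositions, proved in Sections~\ref{sec:upper}--\ref{sec:lower}.

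\begin{proposition}[Upper bounds]\label{prop:up}
With suitable $S,b,m$, Algorithm~\ref{alg} achieves $\E\|\nabla f(\hat w)\|^2\le\eps^2$ within the following numbers of rounds.
\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item In averaging mode, $O\bigl(\frac{L\Delta}{\eps^2}\bigl[\delta+\delta\log(1+\frac n{\delta T})+\frac n{KT}\bigr]\bigr)$.
\item In step-ahead mode with $J\tau_\alpha\le L/5$, $O\bigl(\bigl(1+\frac{L\Delta}{J\eps^2}\bigr)\bigl[\delta\log(eJ)+\frac{Jn}{T}\bigr]\bigr)$. Here $b=\lceil150n\rceil$.
\end{enumerate}
\end{proposition}

\begin{proposition}[Lower bounds]\label{prop:low}
There is a universal $c>0$ with the following property. Let $\Lambda$ be one of
\[
\text{(a) }\delta\bar\tau\log\frac{eL}{\bar\tau},\qquad
\text{(b) }\delta L\log\Bigl(1+\frac n{\delta T}\Bigr),\qquad
\text{(c) }\frac{Ln}{KT},\qquad
\text{(d) }\delta L\min\Bigl\{1,\frac nT\Bigr\},
\]
and let $R\le c\Lambda\Delta/\eps^2$. In cases (a)--(c), there are an instance and a deterministic sparsifier on which every $R$-round span method has $\|\nabla f(\hat w)\|>2\eps$ with probability at least $3/4$. In case (d), the same holds for restarted methods, with a random compressor and probability at least $1/2$. In cases (b)--(d) the clients are identical.
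\end{proposition}

Proposition~\ref{prop:low} gives both lower bounds, since a sum of at most four terms is at most four times the largest.

For the upper bound in Theorem~\ref{thm:main}, suppose first that $n\le\delta T$ and $\bar\tau\le L/5$. Apply Proposition~\ref{prop:up}(ii) with $\alpha=1$ and $J=\lfloor L/(5\bar\tau)\rfloor$. Since $\bar\tau\Delta/\eps^2\ge1$, the number of rounds is
\[
O\Bigl(\frac\Delta{\eps^2}\Bigl[\delta\bar\tau\log\frac{eL}{\bar\tau}+\frac{Ln}T\Bigr]\Bigr).
\]
This is $O(\Phi(\bar\tau))$, because $n/T\lesssim\delta\log(1+n/(\delta T))$ in this range. Otherwise apply part (i). Its term $\delta L\Delta/\eps^2$ is dominated by the second term of $\Phi(\bar\tau)$ if $n>\delta T$, and by the first if $\bar\tau>L/5$.

For Theorem~\ref{thm:restart}, suppose first that $\tau'\le L/151$. Take $\alpha=1$ and $J=\lfloor L/(151\tau')\rfloor$. Then $Jb\le151Jn\le T$, so the local updates of an epoch fit in one round and the method is restarted. Part (ii) gives $O(\Phi(\tau'))$ rounds. If $\tau'>L/151$, part (i) gives the same bound, and averaging mode is restarted. \qed

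\subsection{Proof of the upper bounds}\label{sec:upper}

Put $\beta:=e^{-m/\delta}$. Applying Definition~\ref{def:c} $m$ times gives $\E\|\Send(x)-x\|^2\le\beta\|x\|^2$. By smoothness, for $\eta=1/(2L)$ and all $x,v$,
\begin{equation}\label{eq:descent}
\|\nabla f(x)\|^2+\tfrac12\|v\|^2\le4L\bigl(f(x)-f(x-\eta v)\bigr)+\|v-\nabla f(x)\|^2 .
\end{equation}
All second moments below are finite, by induction over the steps.

\begin{lemma}[Tracking error]\label{lem:track}
Let $E_s^{(k)}:=\E\|g_s^{(k)}-\hat g_s^{(k)}\|^2$ and $W:=\sum_{s<S}\E\|w_{s+1}-w_s\|^2$. If $\beta\le1/8$, then for every $k$,
\[
\sum_{s<S}E_s^{(k)}\le16\beta L\Delta+16\beta S\sigma^2/b+8\beta L^2W .
\]
\end{lemma}

\begin{proof}
We have $E_s^{(k)}\le\beta\,\E\|\hat g_s^{(k)}-g_{s-1}^{(k)}\|^2$. For $s=0$ this is at most $\beta(8L\Delta+\sigma^2/b)$. For $s\ge1$, split the difference into two sampling errors, the change in $\nabla f_k$, and the previous tracking error. This gives
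\[
E_s^{(k)}\le4\beta\bigl(2\sigma^2/b+L^2\E\|w_s-w_{s-1}\|^2+E_{s-1}^{(k)}\bigr).
\]
Sum over $s$ and use $4\beta\le1/2$.
\end{proof}

\paragraph{Averaging mode.}
Take
\[
S=\lceil10L\Delta/\eps^2\rceil,\qquad b=\lceil\delta T+8n/K\rceil,\qquad m=\bigl\lceil\delta\log\bigl(128(1+\tfrac n{\delta T})\bigr)\bigr\rceil .
\]
Let $U:=\sum_s\E\|\bar g_s\|^2$, so that $L^2W=U/4$. We have $\E\|\bar g_s-\nabla f(w_s)\|^2\le2\sigma^2/(Kb)+\frac2K\sum_kE_s^{(k)}$. Summing \eqref{eq:descent} and using Lemma~\ref{lem:track},
\[
\sum_s\E\|\nabla f(w_s)\|^2+\frac U2\le(4+32\beta)L\Delta+S\Bigl(\frac{2\sigma^2}{Kb}+\frac{32\beta\sigma^2}{b}\Bigr)+4\beta U .
\]
The terms in $U$ can be dropped, and each term in the last parentheses is at most $\eps^2/4$. Hence $\E\|\nabla f(\hat w)\|^2\le5L\Delta/S+\eps^2/2\le\eps^2$. The run takes $S(\lceil b/T\rceil+m)$ rounds, which proves (i).

\paragraph{Step-ahead mode.}
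Take
\[
S=\lceil20L\Delta/(J\eps^2)\rceil,\qquad b=\lceil150n\rceil,\qquad m=\lceil\delta\log(2000J^2)\rceil .
\]
Define $x_{s,j}:=w_s-e_{s,j}$ and $r_s:=(\Send(e_{s,J})-e_{s,J})/\eta$. Let $U_s:=\sum_{j<J}\E\|v_{s,j}\|^2$ and $U:=\sum_sU_s$. By Cauchy--Schwarz,
\begin{equation}\label{eq:drift}
\E\|e_{s,j}\|^2\le\eta^2JU_s,\qquad \E\|r_s\|^2\le\beta JU_s,\qquad L^2W\le4L^2\eta^2JU=JU .
\end{equation}

The error $v_{s,j}-\nabla f(x_{s,j})$ is a sum of six terms. Three are sampling errors. Two are the tracking errors of $\bar g_s$ and $g_s^{(1)}$. The last is the mismatch in \eqref{eq:mismatch}. Lemma~\ref{lem:track} and \eqref{eq:drift} therefore give
\begin{equation}\label{eq:err}
\sum_{s,j}\E\|v_{s,j}-\nabla f(x_{s,j})\|^2\le\frac{18SJ\sigma^2}{b}+12J\Bigl(16\beta L\Delta+\frac{16\beta S\sigma^2}{b}+8\beta JU\Bigr)+\frac{3\tau_\alpha^2J^2}{2L^2}U .
\end{equation}

Apply \eqref{eq:descent} along the path $x_{s,0},\dots,x_{s,J-1},x_{s+1,0}$. Its last step has direction $v_{s,J-1}+r_s$. Use $\|v+r\|^2\ge\frac12\|v\|^2-\|r\|^2$ on the left and $\|a+r\|^2\le2\|a\|^2+2\|r\|^2$ on the right. Summing over epochs,
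\[
\sum_{s,j}\E\|\nabla f(x_{s,j})\|^2+\frac U4\le4L\Delta+2\sum_{s,j}\E\|v_{s,j}-\nabla f(x_{s,j})\|^2+\frac52\beta JU .
\]
After inserting \eqref{eq:err}, the coefficient of $U$ on the right is at most $195\beta J^2+3/25<0.22$. Consequently
\[
\sum_{s,j}\E\|\nabla f(x_{s,j})\|^2+\beta J^2U\le5L\Delta+37SJ\sigma^2/b .
\]
For the random output index, \eqref{eq:drift} gives $L^2\E\|\hat w-x_{s,j}\|^2\le\beta J^2U/(4SJ)$. Therefore
\[
\E\|\nabla f(\hat w)\|^2\le\frac{10L\Delta}{SJ}+\frac{74\sigma^2}{b}\le\eps^2 .
\]
The run takes $S(\lceil b/T\rceil+\lceil Jb/T\rceil+2m)+m$ rounds, which proves (ii). \qed

\subsection{Lemmas: a chain of narrow gates}\label{sec:chain}

Fix the number of rounds $R$. Put $\lambda:=1-\frac3{2\delta}$. Since $\delta\ge2$, we have $\lambda\ge1/4$ and $\lambda\ge e^{-3/\delta}$.

\paragraph{The space.}
Let $M:=2(KTR)^2+1$. The space $Y$ has coordinates $(t,\omega)$, where $0\le t\le R$ and $1\le\omega\le M$, in lexicographic order. We call $t$ the \emph{level}. One further coordinate comes last, and its unit vector is $h$.

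The \emph{mask} $\chi_\omega\in Y$ has entry $\sqrt{(1-\lambda)\lambda^t}$ at $(t,\omega)$ for $t<R$, entry $\lambda^{R/2}$ at $(R,\omega)$, and zeros elsewhere. The masks are unit vectors with disjoint supports. The part of a mask on levels $\ge t$ has squared norm $\lambda^t$.

The model is $w=(y_1,z_1,\dots,y_N,z_N)$, with coordinates in this order. Here $z_i\in\R$, and $y_i$ lies in a copy $Y_i$ of $Y$. Let $Q_i$ be the span of the coordinates up to and including $z_i$, with $Q_0=\{0\}$. When $i$ is fixed, $P_t$ denotes the sum of $Q_{i-1}$ and the levels $<t$ of $Y_i$, and we regard $\chi_\omega$ and $h$ as vectors of $Y_i$.

\paragraph{The compressor.}
The \emph{prefix sparsifier} keeps the shortest initial segment of coordinates that carries at least a $1/\delta$ fraction of the squared norm. It sets the other coordinates to zero. It is deterministic and $\delta$-contractive.

\begin{lemma}[Hiding]\label{lem:hide}
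Let $t<R$ and $u\in P_t+\sum_\omega c_\omega\chi_\omega+\theta h$, where $\theta^2\le\frac12\lambda^t\sum_\omega c_\omega^2$. Then the prefix sparsifier maps $u$ into $P_{t+1}$.
\end{lemma}

\begin{proof}
Put $X=\lambda^t\sum_\omega c_\omega^2$. The part of $u$ outside $P_t$ has squared norm $X+\theta^2\le\frac32X$. Level $t$ carries $(1-\lambda)X=\frac{3X}{2\delta}$ of it. So the initial segment $P_{t+1}$ carries at least $\|u\|^2/\delta$.
\end{proof}

\paragraph{The functions.}
Let $B\ge9$, let $D\in Y$ be a unit vector, and let $Z:=\{aD:a\ge B\}$ be a ray. Define the constant $z_0:=B^2$. Let $H(x)=x^2/2$ for $0\le x\le1$ and $H(x)=x-1/2$ for $x\ge1$. We use three functions.
\begin{itemize}[leftmargin=*,itemsep=2pt]
\item $\varphi(y)$ is either $\|y\|^2/2$ (\emph{quadratic}) or $H(\|y\|)$ (\emph{Huber}).
\item $\psi(y):=H(\dist(y,Z))$. This is the Moreau envelope of the convex function $\dist(\cdot,Z)$, so it is $1$-smooth and $\|\nabla\psi\|\le1$.
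\item $\Gamma(0)=0$ and $\Gamma'(x)=\max\{0,\min\{x,\,1,\,B^2+3-x\}\}$. Thus $\Gamma'=0$ on $(-\infty,0]$, $\Gamma'=1$ on $[1,B^2+2]$, and $0\le\Gamma\le B^2+2$.
\end{itemize}
For numbers $\varsigma_k\in[-2,2]$ with sum zero, set
\begin{align}
F(w)&:=\sum_{i=1}^N\Bigl[\varphi\Bigl(y_i-\frac{z_{i-1}}BD\Bigr)-\Gamma\bigl(z_i+2-\psi(y_i)\bigr)+\tfrac12\min\{z_i,0\}^2\Bigr],\\
F_k(w)&:=F(w)-\frac{3\varsigma_k}{B^2}\sum_{i=1}^Nz_{i-1}\langle y_i,h\rangle .
\end{align}
The mean of the $F_k$ is $F$. Write $\pi_i:=\nabla\varphi(y_i-z_{i-1}D/B)$, $\pi_{N+1}:=0$, and $\gamma_i:=\Gamma'(z_i+2-\psi(y_i))\in[0,1]$. Then
\begin{equation}\label{eq:grad}
\nabla_{y_i}F=\pi_i+\gamma_i\nabla\psi(y_i),\qquad
\partial_{z_i}F=-\gamma_i+\min\{z_i,0\}-\langle\pi_{i+1},D\rangle/B .
\end{equation}

\begin{lemma}[Properties of the chain]\label{lem:chain}\leavevmode
\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item $F_k$ is $7$-smooth and $F_k-F$ is $6/B^2$-smooth. Moreover $F(0)-\inf F\le2NB^2$ and $\|\nabla F_k(0)\|^2\le2B^2$.
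\item If $z_N=0$, then $\|\nabla F(w)\|>1/8$.
\item If $w\in Q_{i-1}+Y_i$, then $\nabla F_k(w)\in Q_i$. If also $\dist(y_i,Z)\ge5/2$, then $\nabla F_k(w)\in Q_{i-1}+Y_i$, and its $Y_i$-component is $\pi_i-3\varsigma_kz_{i-1}h/B^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Terms of the same kind involve disjoint sets of variables. The three kinds in $F$ are $2$-, $3$- and $1$-smooth. The Hessian of $F_k-F$ has norm at most $6/B^2\le1$. Next, $F(0)\le B^2/2$ and $F\ge-N(B^2+2)$. Finally, $\|\nabla F_k(0)\|^2\le2B^2$ when $\varsigma_k=0$ or $D\perp h$, because it is then at most $B^2+36$. We use the construction only in these two cases, and we assume one of them from now on.

(ii) Suppose $\|\nabla F(w)\|\le1/8$. Let $i\ge1$ be the first index with $z_i<B^2$. The first identity in \eqref{eq:grad} gives $\|\pi_l\|\le1/8+\gamma_l\le9/8$ for all $l\le N$. The second then gives
\[
\gamma_i+|\min\{z_i,0\}|\le\frac18+\frac9{8B}\le\frac14 .
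\]
Hence $\|\pi_i\|\le3/8<1$, so $\pi_i=y_i-z_{i-1}D/B$ for either choice of $\varphi$. Since $z_{i-1}\ge B^2$, the point $z_{i-1}D/B$ lies on $Z$. Thus $\dist(y_i,Z)\le3/8$ and $\psi(y_i)<1/8$. It follows that $z_i+2-\psi(y_i)\in[1,B^2+2]$, so $\gamma_i=1$. This contradicts $\gamma_i\le1/4$.

(iii) For $l>i$ we have $y_l=0$ and $z_{l-1}=z_l=0$. So $\pi_l=0$, and $\gamma_l=0$ because $\psi(0)=B-1/2$. The $l$-th term of $F_k-F$ also has zero gradient. If $\dist(y_i,Z)\ge5/2$, then $\psi(y_i)\ge2$, so $\gamma_i=0$ as well. Both claims now follow from \eqref{eq:grad}.
\end{proof}

\paragraph{Scaling.}
The instance is $f_k(w):=\frac{L\ell^2}7F_k(w/\ell)$, with
\[
\ell:=\frac{112\,\eps}{L},\qquad N:=\Bigl\lfloor\frac{L\Delta}{3584\,B^2\eps^2}\Bigr\rfloor .
\]
Gradients are multiplied by $16\eps$ and values by $1792\eps^2/L$. If $N\ge1$, Lemma~\ref{lem:chain} shows that Assumption~\ref{a1} holds and that the dissimilarity is at most $L/B^2$. It also shows that $\|\nabla f(w)\|>2\eps$ whenever $z_N=0$. Subspaces and our compressors are invariant under scaling. We therefore work with $F_k$ and the noise level $\sigma_0:=\sigma/(16\eps)$.

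\paragraph{The noisy oracle.}
At $w$, let $i\le N$ be the largest index with $z_{i-1}\ne0$. The noisy oracle adds $\pm\sigma_0\chi_\omega$ to the $Y_i$-component of the gradient. The sign and $\omega$ are uniform and independent. This satisfies Assumption~\ref{a2}. By the choice of $M$, all $KTR$ sampled indices $\omega$ are distinct with probability at least $3/4$. When this oracle is used, we argue on that event.

\paragraph{Phases.}
Let the clients make their calls in lockstep. A run then consists of $RT$ \emph{steps}, with a \emph{communication} after every $T$-th step. Phase $1$ starts with the run. Phase $i$ ends at its first step in which some client queries a point with $\dist(y_i,Z)<5/2$. Phase $i+1$ starts immediately afterwards.

Our compressors only set coordinates to zero. So Lemma~\ref{lem:chain}(iii) and induction show that all subspaces lie in $Q_{i-1}$ when phase $i$ starts, and in $Q_{i-1}+Y_i$ until it ends. In particular, \emph{the output has $z_N=0$ unless all $N$ phases have ended}. It remains to show that phases are long.

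\subsection{Proof of the lower bounds}\label{sec:lower}

\paragraph{(a) Dissimilarity.}
Suppose first that $\tau\ge3584\eps^2/\Delta$. Take $B^2=\max\{200,L/\tau\}$. Then $N\ge1$ and $N\gtrsim\tau\Delta/\eps^2$. Use the quadratic $\varphi$, the direction $D=\chi_1$, exact gradients, and the prefix sparsifier. Give $\lceil K/2\rceil$ clients $\varsigma_k=1$, and give the others $\varsigma_k=-\lceil K/2\rceil/\lfloor K/2\rfloor$. Thus $1\le|\varsigma_k|\le2$.

Fix a phase $i$, and let $t$ count its communications so far. We claim that while $B^2\lambda^t\ge72$, the phase does not end and
\begin{equation}\label{eq:inva}
V^k\subseteq P_t+\spn\{B\chi_1+3\varsigma_kh\}\qquad\text{for all }k .
\end{equation}
This holds at the start of the phase. Let $w$ lie in the right-hand side, with coefficient $\theta$ on the spanning vector. For every $a\ge B$,
\[
\|y_i-a\chi_1\|^2\ge\lambda^t(a-\theta B)^2+9\theta^2\ge72\Bigl(\frac aB-\theta\Bigr)^2+9\theta^2\ge8\frac{a^2}{B^2}>\frac{25}4 .
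\]
So a query at $w$ does not end the phase. By Lemma~\ref{lem:chain}(iii), the $Y_i$-component of the answer is
\[
y_i-\frac{z_{i-1}}{B^2}\bigl(B\chi_1+3\varsigma_kh\bigr),
\]
which preserves \eqref{eq:inva}. At a communication, Lemma~\ref{lem:hide} applies because $9\varsigma_k^2\le36\le\frac12\lambda^tB^2$. So all messages lie in $P_{t+1}$. This proves the claim.

Each completed phase therefore contains more than $\frac\delta3\log(B^2/72)\gtrsim\delta\log(eL/\tau)$ communications. Multiplying by $N$ proves (a) in this case.

Now suppose $\tau<3584\eps^2/\Delta$. Then $\Lambda\Delta/\eps^2\lesssim\delta\log(L\Delta/\eps^2)$. On a single copy of $Y$, give every client the function $\frac L2\|w-\sqrt{2\Delta/L}\,\chi_1\|^2$. By Lemma~\ref{lem:hide} and induction, after $t$ rounds $V^0\subseteq P_t$ and $V^k\subseteq P_t+\spn\{\chi_1\}$. Hence $\|\nabla f(\hat w)\|^2\ge2L\Delta\lambda^R$. This exceeds $4\eps^2$ for $R<\frac\delta3\log\frac{L\Delta}{2\eps^2}$, which completes (a).

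\paragraph{(b) Noise behind the compressor.}
Take $B=9$, so that $N\asymp L\Delta/\eps^2$. Use the Huber $\varphi$, the direction $D=h$, all $\varsigma_k=0$, the noisy oracle, and the prefix sparsifier.

Fix a phase $i$. Let $j$ and $t$ count its steps and communications so far. We claim that while $3j\le\sigma_0^2\lambda^t$, the next step does not end the phase, and every client satisfies
\begin{equation}\label{eq:invb}
V^k\subseteq P_t+\spn\{\sigma_0\chi_{\omega_l}+\theta_lh:\ l\in I_k\},\qquad |I_k|\le j,\quad\theta_l^2\le\tfrac32 .
\end{equation}
Here the $\omega_l$ are distinct indices sampled by client $k$. The inclusion holds at the start of the phase. Consider a vector in the right-hand side, with coefficients $a_l$. By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
\Bigl(\sum_la_l\theta_l\Bigr)^2\le\frac{3j}2\sum_la_l^2\le\frac12\lambda^t\sigma_0^2\sum_la_l^2 .
\end{equation}
So Lemma~\ref{lem:hide} applies, and a communication preserves \eqref{eq:invb} with $t+1$ in place of $t$.

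Inequality \eqref{eq:cs} also shows that the $Y_i$-component of such a vector satisfies $\langle y_i,h\rangle^2\le\|y_i\|^2/3$. Hence
\begin{equation}\label{eq:angle}
\|y_i-ah\|^2\ge\tfrac23a^2\qquad\text{for all }a\in\R .
\end{equation}
In particular $\dist(y_i,Z)^2\ge54$, so a query there does not end the phase. Put $a=z_{i-1}/B$. Then $\pi_i=\rho(y_i-ah)$, where $\rho=\min\{1,1/\|y_i-ah\|\}$. There are two cases.
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item If $a=0$, the noise falls in an earlier block. The answer already lies in the right-hand side of \eqref{eq:invb}.
\item If $a\ne0$, the noise falls in $Y_i$. Modulo that subspace, the answer is $\pm\sigma_0\chi_\omega-\rho ah$. By \eqref{eq:angle}, $(\rho a)^2\le3/2$.
\end{itemize}
So a step preserves \eqref{eq:invb} with $j+1$ in place of $j$. This proves the claim.

We always have $t\le j/T+1$, and so $\lambda^t\ge\frac14e^{-3j/(\delta T)}$. Put $x=j/(\delta T)$ and $X=\sigma_0^2/(12\delta T)$. The condition of the claim holds if $xe^{3x}\le X$. Since $xe^{3x}\le e^{4x}-1$, it holds whenever $x\le\frac14\log(1+X)$. Each completed phase therefore has at least
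\[
1+\frac{\delta T}4\log(1+X)
\]
steps. On the other hand, $n/(\delta T)=1/(\delta T)+3072X$, so
\[
\delta T\log\Bigl(1+\frac n{\delta T}\Bigr)\le1+3072\,\delta T\log(1+X).
\]
Completing $N$ phases thus requires $RT\gtrsim N\delta T\log(1+n/(\delta T))$. This proves (b).

\paragraph{(c) The statistical term.}
Use the instance of (b) with the identity compressor. Apply the same argument to the sum of all client subspaces, which communications do not change. Then $t=0$ throughout, and there are at most $Kj$ spanning vectors after $j$ steps. So \eqref{eq:cs} and \eqref{eq:angle} hold while $3Kj\le\sigma_0^2$. Each completed phase has at least $1+\sigma_0^2/(3K)\gtrsim n/K$ steps. This proves (c).

\paragraph{(d) Restarted methods.}
Use the instance of (b) again. In each round, one shared coin makes $\C$ the identity with probability $1/\delta$, and zero otherwise. This compressor is $\delta$-contractive. Put $\vartheta:=1+\lfloor T/(1+\sigma_0^2/3)\rfloor$, and let $Q_i:=Q_N$ for $i>N$.

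Suppose $V^0\subseteq Q_i$ at the start of a round. The calls of a restarted client in that round form a one-client run that starts from $Q_i$ and has no communication. By the argument of (c) with $K=1$, that run completes at most $\vartheta-1$ phases. So its answers lie in $Q_{i+\vartheta}$.

By induction, after $a$ successful coins we have $V^0\subseteq Q_{a\vartheta}$, and all answers received so far lie in $Q_{(a+1)\vartheta}$. By Markov's inequality, fewer than $N/\vartheta$ coins succeed with probability at least $3/4$, provided that $R\le\delta N/(4\vartheta)$. Together with the distinctness event, this gives $z_N=0$ at the output with probability at least $1/2$. Since $1/\vartheta\gtrsim\min\{1,n/T\}$, (d) follows. \qed

\subsection{Partial participation: proof of Corollary~\ref{cor:pp}}

\paragraph{Lower bound.}
Let all clients be active together with probability $p$. Take the largest $\Lambda$ among cases (a)--(c) of Proposition~\ref{prop:low}, and its instance for $R_1=\lfloor c\Lambda\Delta/\eps^2\rfloor$ rounds. Suppose $R\le c\Lambda\Delta/(4p\eps^2)$. By Markov's inequality, at most $R_1$ rounds are active with probability at least $3/4$. Hence $\|\nabla f(\hat w)\|>2\eps$ with probability at least $1/2$.

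\paragraph{Upper bound.}
By Chernoff's bound, a given client is active fewer than $a$ times in $\lceil8a/p\rceil$ rounds with probability at most $e^{-a}$.

Use the parameters from the proof of Theorem~\ref{thm:main}, with $m$ increased by $\lceil\delta\rceil$. A gradient refresh needs $a=\lceil b/T\rceil+m$ active rounds from each client. Give it a window of $\lceil8a/p\rceil$ rounds. A client that does not finish keeps its old estimate. For the analysis, define $\hat g_s^{(k)}$ whether or not it is computed. Then
\[
E_s^{(k)}\le\bigl(e^{-m/\delta}+e^{-a}\bigr)\,\E\|\hat g_s^{(k)}-g_{s-1}^{(k)}\|^2 .
\]
The factor in parentheses is at most the original $\beta$. So Lemma~\ref{lem:track} and the rest of Section~\ref{sec:upper} are unchanged.

The remaining stages involve client 1 only, and we run them until they finish. In total they need at most $R_2\lesssim\Phi(\bar\tau)$ active rounds. The function $x\log(eL/x)$ increases on $(0,L]$, so $\Phi(\bar\tau)\ge\log(eL\Delta/\eps^2)$. We may therefore take $R_2\ge\log(2L\Delta/\eps^2)$. Allow these stages $\lceil8R_2/p\rceil$ rounds in total, and output $0$ if that budget is exceeded. Since $\|\nabla f(0)\|^2\le2L\Delta$, this adds at most $2L\Delta e^{-R_2}\le\eps^2$ to the expected squared gradient.

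The method reaches accuracy $2\eps^2$ in $O(\Phi(\bar\tau)/p)$ rounds. Replacing $\eps$ by $\eps/\sqrt2$ changes $\Phi(\bar\tau)$ by at most a constant factor, which completes the proof. \qed

\end{document}
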